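# A Necessary and Sufficient Memory Condition for Convergence of Adaptive Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam and RMSProp can diverge when their decay rates are constant. Reddi et al. attributed this to a lack of long-term memory of past gradients. This principle has been proved only for particular update rules, and some later methods appear to contradict it. We prove it for arbitrary update rules that must work at an unknown gradient scale, and we determine how much memory is needed.

If each step is any function of the time and the last $N$ stochastic gradients, then at some scale of the loss the method has gradient error $\Omega(\sigma/\sqrt N)$ on a one-dimensional convex problem, for every horizon $T$. For scale-free methods this happens at every scale. The minimax rate for smooth non-convex optimization with memory $N$ is therefore $\Theta(N^{-1/2}+T^{-1/4})$. Up to a logarithm, the lower bound also holds for bounded updates with exponential forgetting, including Adam.

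For i.i.d. noise and time-invariant bounded rules, divergence remains unavoidable, but the optimal error floor drops to $\Theta(\sigma/N)$. We determine the whole trade-off between this floor and the speed of the method.

## 1. Introduction

Consider the stochastic optimization problem
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi[\tilde f(x,\xi)],\tag{1}$$
where $f$ is smooth and possibly non-convex. Stochastic gradient descent (SGD) solves (1) at the optimal rate if its learning rate is matched to the size of the gradients. Adaptive methods aim to remove this requirement. The Generic Adam of Zou et al. [1], which contains Adam [2] and RMSProp, uses the coordinate-wise iteration
$$m_t=\beta_tm_{t-1}+(1-\beta_t)g_t,\quad v_t=\theta_tv_{t-1}+(1-\theta_t)g_t^2,\quad x_{t+1}=x_t-\alpha_t\frac{m_t}{\sqrt{v_t}}.\tag{2}$$
When $m_0=v_0=0$, multiplying the loss by a positive constant leaves its trajectory unchanged.

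Reddi et al. [3] showed that (2) can diverge for constant $\beta_t,\theta_t$. They concluded that a convergent algorithm "must have 'long-term memory' of past gradients", but gave no general theorem. Zou et al. [1] found a sufficient condition **(SC)** for convergence, which forces $\theta_t\to1$, and asked for the underlying cause of divergence. Work on this question falls into four groups.

**(C1) Counterexamples for individual rules.** Divergence of Adam is established in [3, 4, 5]. Normalized SGD is known to need large batches [6]. Kim [7] shows that the second-moment memory of Adam can also slow it down. Each argument uses the formula of the method, so it leaves open whether another formula would succeed.

**(C2) Lengthening the memory.** AMSGrad [3] keeps a running maximum. The analyses in [1, 8, 9] let $\theta$ approach one. Normalized methods converge with growing batches or with momentum approaching one [10]. These results show that long memory is sufficient.

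**(C3) Removing correlations.** AdaShift [11] and ADOPT [12] attribute divergence to the correlation between $g_t$ and $v_t$. ADOPT attains the optimal dependence on $T$ for every constant $\theta$. Thus the principle of [3] is false if read literally, as SGD already shows. However, these guarantees deteriorate as the gradients grow relative to the learning rate or to a stabilizing constant.

**(C4) General lower bounds.** Algorithm-independent bounds are known for the number of samples [13], the price of unknown parameters [14], and storage in bits [15]. They do not address how long a gradient must keep influencing the updates.

We prove lower bounds that do not depend on the form of the update. Our contributions are as follows.

1. No method with a window of $N$ gradients beats the error $\sigma/\sqrt N$ at all scales of the loss. No continuity, boundedness, coordinate-wise structure or learning-rate condition is assumed.
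2. We obtain the minimax rate as a function of memory and horizon. This gives a necessary and sufficient memory condition for the existence of a convergent adaptive method.
3. We extend the lower bound to exponential moving averages, losing one logarithm.
4. For i.i.d. noise and time-invariant bounded rules, we find the optimal error floor. It ranges from $\sigma/\sqrt N$ to $\sigma/N$, and a new scale-free rule attains it.

## 2. Generic Adaptive Methods

Norms are Euclidean, and $c,C$ denote positive absolute constants. To model an unknown scale, we let the method see the loss multiplied by some $\lambda>0$. Errors are always measured on the original $f$.

> **Algorithm 1: Generic adaptive method**
>
> **Parameters:** Borel maps $\phi_t:(\mathbb R^d)^t\to\mathbb R^d$ and a distribution on $\{1,\dots,T+1\}$. Set $x_1=0$.
>
> **For** $t=1,\dots,T$: draw a stochastic gradient $g_t$ at $x_t$, and set
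> $$x_{t+1}=x_t-\phi_t(\lambda g_1,\dots,\lambda g_t).$$
>
> **Output** $x_\tau$, with $\tau$ drawn independently from the chosen distribution.

The maps include all learning-rate schedules. They may depend on $T$, $d$ and the constants $\sigma,L,\Delta$ below, but not on $\lambda$. A map is *scale-free* if it is unchanged when all its inputs are multiplied by the same positive number.

We consider two restrictions on memory.

**(R1) Window $N$.** Each $\phi_t$ depends only on its last $N$ arguments.

**(R2) Exponential forgetting with constants $N,B\ge1$.** For all $M\ge1$ and $n\ge0$, if two scalar histories $y,y'$ have entries of magnitude in $[1,M]$ and share their last $n$ entries, then
$$|\phi_t(y)|\le B,\qquad |\phi_t(y)-\phi_t(y')|\le BMe^{-n/N}.\tag{3}$$

When $d>1$, condition (3) refers to inputs on the first axis and to the first coordinate of the step.

A bound with $M^K$ in place of $M$, where $K\ge1$, implies (R2) with constants $KN,2B$. This follows from $\min\{1,x\}\le x^{1/K}$. The constant $B$ will enter our bounds only through its logarithm.

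**Proposition 1.** *Consider (2) with $m_0=0$ and $0\le v_0\le1$. Suppose that $\beta_t,\sqrt{\theta_t}\le e^{-1/N}$ and $|m_t|\le U\sqrt{v_t}$ for $t\le T$, where $N\ge1$. Then (R2) holds with*
$$B=\max\{1,\ (2+U)\sqrt{2N}\max_t\alpha_t\}.$$

Under the parameter restrictions of [1], one can take $U=O(\sqrt N)$; see Section A of its supplement.

**Other examples.** Condition (R1) covers clipped, normalized, sign and orthogonalized SGD with gradient accumulation. It also covers full-matrix preconditioners built from a window, and learned optimizers with a finite context of gradients.

Condition (R2) covers the clipped, decorrelated step $\operatorname{clip}(g_t/\max\{\sqrt{v_{t-1}},\epsilon_0\})$ with constant $\theta$. The estimates proving Proposition 1 give (3) with $M^2$ for this rule.

## 3. Main Results

A *problem* is an objective together with a gradient oracle satisfying the following assumptions. Here $\mathbb E_t$ denotes expectation given the past.

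- **(A1)** $f(0)-\inf f\le\Delta$.
- **(A2)** $\nabla f$ is $L$-Lipschitz.
- **(A3)** $\mathbb E_t g_t=\nabla f(x_t)$.
- **(A4)** $\mathbb E_t\|g_t-\nabla f(x_t)\|^2\le\sigma^2$.

As in the usual convergence proofs, the noise distribution may change with $t$. Section 4 treats i.i.d. sampling. The counterexamples we construct even satisfy the stronger second-moment bound $\mathbb E_t\|g_t\|^2\le\sigma^2$, which is the type of assumption made in [1].

**Theorem 2.** *Let Algorithm 1 satisfy (R1), in any dimension and for any horizon. Put*
$$\varepsilon=\min\Big\{\frac{\sigma}{53\sqrt N},\ \sqrt{L\Delta/2}\Big\}.$$
*For every sufficiently large $\lambda$, there is a convex problem depending on one coordinate such that*
$$\mathbb P\big(\|\nabla f(x_\tau)\|\ge\varepsilon\big)\ge\frac1{24}.$$
*If the maps are scale-free, this holds for every $\lambda$. For an infinite sequence of scale-free maps satisfying (R1), there is a single such problem on which $\limsup_t\|\nabla f(x_t)\|\ge\varepsilon$ with probability at least $1/24$.*

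**Theorem 3.** *Let $\sigma=L=\Delta=1$, let Algorithm 1 satisfy (R2), and put $\ell=\log(3NBT)$. There are a scale $1\le\lambda\le e^{C\ell^2}$ and a convex problem depending on one coordinate such that*
$$\mathbb P\Big(\|\nabla f(x_\tau)\|\ge\frac{c}{\ell\sqrt N}\Big)\ge\frac1{96}.$$

**Remark.** Rescaling cannot be omitted for general maps, because SGD has window one and converges at a known scale.

The proofs use rare large gradients, as in [3]. The new step is to build the remaining gradients from the input patterns to which the given method responds most strongly. Rare gradients can then undo only a small fraction of the motion these patterns cause.

### 3.1 Convergence Rate with Limited Memory

Define
$$\mathcal E(N,T)=\inf_{\text{methods with (R1)}}\ \sup_{d,\ \lambda>0,\ \text{problems}}\mathbb E\|\nabla f(x_\tau)\|,$$
where a method specifies its maps in every dimension.

**Corollary 4.** *If $\sigma^2\ge L\Delta/T$, then, up to absolute constants,*
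$$\mathcal E(N,T)\asymp\min\Big\{\sqrt{L\Delta},\ \frac\sigma{\sqrt N}+\Big(\frac{L\Delta\sigma^2}{T}\Big)^{1/4}\Big\}.$$

The upper bound is the standard one for normalized mini-batch SGD, and the necessity of the last term is due to [13]. The necessity of the memory term is new. The next statement is an immediate consequence.

**Corollary 5 (Memory condition).** *Fix $\sigma,L,\Delta>0$ and a memory budget $N(T)$. A method with this window that converges uniformly over problems and scales exists if and only if $N(T)\to\infty$. For $0<a\le1/4$, the rate $O(T^{-a})$ is attainable if and only if $N(T)=\Omega(T^{2a})$.*

**Remark.** A window method with bounded steps satisfies (R2). Hence Theorem 3 is tight up to the factor $\ell$ when $N\le\sqrt T$.

**Comparison with (SC) and (C3).** The schedule $\theta_t=1-\alpha/t^r$ of [1] has forgetting time $N=O(T^r)$. By Theorem 3, every method with this forgetting time and polynomially bounded $B$ has error $\Omega(T^{-r/2}/\log T)$ at some scale. Thus a growing memory, which (SC) imposes, is necessary for any polynomial rate that is uniform in the scale. The optimal rate requires $N=\Omega(\sqrt T/\log^2T)$. The same holds for the decorrelated rule in Section 2.

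## 4. Time-Invariant Rules: Insights for Divergence

We now assume i.i.d. samples in (1) and an update rule that does not change with time.

A *stationary method* consists of a batch size $b$, positive learning rates $\alpha_t$, and one Borel map $\phi$ on finite sequences of gradients, with $\|\phi\|\le1$. Iteration $t$ draws $b$ fresh gradients at $x_t$ and sets
$$x_{t+1}=x_t-\alpha_t\,\phi(\text{all scaled gradients drawn so far}).$$
Memory is counted in samples. Conditions (R1) and (R2) now also compare histories of different lengths.

The method has *gain* $\gamma\in(0,1]$ if $\langle e_1,\phi(e_1,\dots,e_1)\rangle\ge\gamma$ for all sufficiently long histories. So the gain compares the speed under a constant gradient with the largest permitted step. Adam with constants $\beta^2<\theta<1$ is a stationary method with positive gain once its update is divided by $U$. The proof of Proposition 1 shows that it satisfies (R2) in this sense.

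In the next two theorems,
$$k=\min\{N,\lceil\log(e/\gamma)\rceil\}.$$

**Theorem 6.** *Consider a stationary method with gain $\gamma$ and non-increasing learning rates. Put*
$$\varepsilon=\frac{\sigma}{71\sqrt{Nk}}\ \text{ under (R1)},\qquad \varepsilon=\frac{c\,\sigma}{\sqrt{N\log^3(3NB/\gamma)}}\ \text{ under (R2)}.$$
*There are a scale $\lambda$ and a problem (1) with finitely many convex sample losses, satisfying (A2)–(A4) and bounded below, with the following property. With probability at least $0.99$,*
$$\|\nabla f(x_t)\|\ge\varepsilon\quad\text{for every }t.$$
*On the same event, $f(x_t)\to\infty$ if $\sum_t\alpha_t=\infty$. For scale-free methods every $\lambda$ works.*

**Theorem 7.** *For all $N,d$ and $\gamma\in(0,1]$, there is a scale-free stationary rule with window $N$, batch size $N$ and gain $\gamma$ such that, on every i.i.d. problem and for all learning rates,*
$$\frac{\sum_{t\le K}\alpha_t\mathbb E\|\nabla f(x_t)\|}{\sum_{t\le K}\alpha_t}\le\frac{C\sigma}{\sqrt{Nk}}+\frac{\Delta+L\sum_{t\le K}\alpha_t^2}{\gamma\sum_{t\le K}\alpha_t}.$$

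**From the divergence perspective.** By Theorem 6, any time-invariant rule that follows a constant gradient, takes bounded steps and forgets in the sense of (R1) or (R2) diverges on some convex problem. No non-increasing learning-rate schedule prevents this. Neither the square root in Adam nor the correlation between $g_t$ and $v_t$ is needed for the failure.

**From the batch-size perspective.** The optimal floor for window $N$ and gain $\gamma$ is
$$\Theta\bigg(\frac{\sigma}{\sqrt{N\min\{N,\log(e/\gamma)\}}}\bigg).$$
With unrestricted gain it is $\Theta(\sigma/N)$, in every dimension. A bounded scale-free rule can therefore reach accuracy $\varepsilon$ with batches of size $\Theta(\sigma/\varepsilon)$, whereas normalizing the batch mean requires $\Theta(\sigma^2/\varepsilon^2)$. However, improving on $\sigma/\sqrt N$ by a large factor $A$ forces the gain down to $e^{-\Omega(A^2)}$. The new rule identifies the limit of what is possible and is not intended for practice.

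**Origins of the techniques.** The use of Markov's polynomial inequality in Theorem 6 follows the idea of Beigel's lower bound for ODD-MAX-BIT [16]. Theorem 7 borrows the complex-phase encoding from the quantum mean estimator of Kothari and O'Donnell [17], and the use of an extreme quantile as a threshold from Hamoudi [18]. The link between quantum algorithms and polynomials is from [19]. Logarithmic gains from polynomial approximation are familiar in statistics [20]. Our construction is classical and is proved directly.

## 5. Conclusions

Long-term memory is necessary for adapting to an unknown gradient scale. Under the usual noise assumptions, accuracy $\varepsilon$ requires a window of order $\sigma^2/\varepsilon^2$, and this window suffices at the optimal sample complexity. For stationary methods with i.i.d. noise, the corresponding threshold is $\sigma/\varepsilon$.

The results have three limitations. The bounds under exponential forgetting are sharp only up to logarithms. The minimax error of time-varying rules under i.i.d. noise remains open. Finally, our maps are deterministic and do not read $x_t$, so weight decay is not covered. Some restriction on reading $x_t$ is needed, since its digits could store the whole history.

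---

# Supplementary Material

Section A contains four lemmas, and Section B derives the main results. We construct all counterexamples for $d=1$. For larger $d$, place the gradients on the first axis and follow the first coordinate of the iterates.

## A. Key Lemmas

### A.1 A family of hard problems

Fix an integer $n\ge1$ and $\varepsilon>0$. Put $\rho=\varepsilon/L$ and $p=1/(200n)$. For $s=\pm1$, define $f_s$ by
$$f_s'(x)=\max\{-\varepsilon,\min\{\varepsilon,L(x-2s\rho)\}\}.$$
Call $x$ *good for $s$* if $|x-2s\rho|<\rho$, and *bad* otherwise. At a bad point, $|f_s'|=\varepsilon$. Two points that are good for the same sign are less than $2\rho$ apart. Two points that are good for opposite signs are more than $2\rho$ apart.

Fix a *decoy* sequence $b_t\in[-\varepsilon,\varepsilon]$. Let $\xi_t$ be independent, equal to $0$ with probability $1-p$ and to each of $\pm1$ with probability $p/2$. Set
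$$g_t=\begin{cases}b_t,&\xi_t=0,\\[2pt] \big(f_s'(x_t)-(1-p)b_t+3\varepsilon\xi_t\big)/p,&\xi_t\ne0.\end{cases}\tag{4}$$
We call the second outcome a *spike*.

**Lemma 8.** *The function $f_s$ is convex and $L$-smooth, with $f_s(0)-\min f_s=3\varepsilon^2/(2L)$. The oracle (4) is unbiased and satisfies $\mathbb E_tg_t^2\le2800n\varepsilon^2$. Every spike has magnitude in $[\varepsilon/p,5\varepsilon/p]$.*

*Proof.* The claims about $f_s$ and the mean follow from the definitions. Since $|f_s'-(1-p)b_t|\le2\varepsilon$, spikes have the stated size. The second moment is at most $\varepsilon^2+(4+9)\varepsilon^2/p\le14\varepsilon^2/p$. ∎

### A.2 Influence of a block

Let the maps $\phi_t$ have window $n$, and set $\phi_t=0$ beyond the horizon. For an input sequence $y$, write
$$X_t(y)=-\sum_{u<t}\phi_u(y_1,\dots,y_u).$$

Split time into blocks $I_i=\{(i-1)n+1,\dots,in\}$. The inputs in $I_i$ affect only the steps in $I_i\cup I_{i+1}$. The total displacement of those steps is a function $H_i(a,z,c)$ of the inputs $a,z,c$ in blocks $i-1,i,i+1$. References to block $0$ are ignored throughout.

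For an alphabet $\mathcal A\subseteq\mathbb R$, define the *influence*
$$\omega_i(\mathcal A)=\sup_{a,z,z',c\in\mathcal A^n}\big(H_i(a,z,c)-H_i(a,z',c)\big)\in[0,\infty].$$
A *pattern* for block $i$ is a quadruple $(a_i,z_i^0,z_i^1,c_i)$ of words in $\mathcal A^n$. Its *effect* is
$$\delta_i=H_i(a_i,z_i^1,c_i)-H_i(a_i,z_i^0,c_i).$$

**Lemma 9.** *Let $m=m(t)=\max\{0,\lfloor(t-1)/n\rfloor-1\}$. Let $y,y'$ be sequences over $\mathcal A$ whose first $m+2$ blocks differ only at indices in $J\subseteq\{1,\dots,m\}$.*

*(i) We have $|X_t(y)-X_t(y')|\le\sum_{i\in J}\omega_i(\mathcal A)$.*

*(ii) Suppose that $J$ lies in one residue class modulo $3$. Suppose also that, for each $i\in J$, blocks $i-1,i,i+1$ are $(a_i,z_i^1,c_i)$ in $y$ and $(a_i,z_i^0,c_i)$ in $y'$. Then $X_t(y)-X_t(y')=\sum_{i\in J}\delta_i$.*

*Proof.* We have $t-1\le(m+2)n$, so later blocks do not affect $X_t$. For $1\le i\le m$, all steps in $I_i\cup I_{i+1}$ occur before time $t$. Replacing block $i$ therefore changes $X_t$ by exactly the change in $H_i$. Replace the blocks in $J$ one at a time. ∎

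Given patterns, a residue $r\in\{0,1,2\}$ and bits $\pi_i$, define $y^{r,\pi}$ by writing $(a_i,z_i^{\pi_i},c_i)$ in blocks $i-1,i,i+1$ for every $i\ge1$ with $i\equiv r\pmod3$. If block $1$ is uncovered, fill it with a fixed letter. Our decoys will be $b=y^{r,\pi}/\lambda$.

A block is *hit* if it contains a spike. This has probability at most $np=1/200$.

### A.3 A polynomial cannot change sign too quickly

We use Markov's polynomial inequality: a polynomial of degree at most $n$ that is bounded by $S$ on $[0,a]$ has derivative bounded by $2n^2S/a$ there.

**Lemma 10.** *Let $\gamma\in(0,1]$, $k=\min\{n,\lceil\log(e/\gamma)\rceil\}$ and $S\ge\gamma/2$. Let $q$ be a real polynomial of degree at most $n$ such that*
$$|q(z)|\le e^{2n|z|}\ \text{on }\mathbb C,\qquad |q|\le S\ \text{on }[0,1],\qquad q(0)\le-S/3.$$
*Then $q(p)\le-S/10$ for $p=1/(1000nk)$.*

*Proof.* If $k=n$, Markov's inequality gives $|q(p)-q(0)|\le S/500$.

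Otherwise $S\ge e^{-k}$. Cauchy's estimate on $|z|=k/n$ bounds the $j$-th coefficient of $q$ by $e^{2k}(n/k)^j$. Let $\tilde q$ be the truncation of $q$ at degree $5k$. On $[0,k/(en)]$,
$$|q-\tilde q|\le e^{2k}\sum_{j>5k}e^{-j}=\frac{e^{-3k}}{e-1}\le0.08S.$$
On this interval, which contains $p$, we obtain
$$|\tilde q'|\le2(5k)^2(1.08S)\,en/k\le147nkS.$$
Since $\tilde q(0)=q(0)$, it follows that $q(p)\le(-1/3+0.147+0.08)S\le-S/10$. ∎

### A.4 Detecting the sign of a small mean

**Lemma 11.** *There is an absolute constant $C_0>0$ such that, for each $n\ge2$, some scale-free Borel function $\psi:\mathbb R^{4n}\to[-e^{C_0n},e^{C_0n}]$ has the following property. Let $y,y_1,\dots,y_{4n}$ be i.i.d. with mean $\mu$ and second moment $G^2<\infty$, and let $h=\mathbb E\psi(y_1,\dots,y_{4n})$. Then $|h|\le2$. If $\mu\ne0$ and $|\mu|\ge30G/n$, then $\operatorname{sign}(\mu)h\ge0.4$. In particular, for every such distribution,*
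$$\mu h\ge0.4|\mu|-72G/n.\tag{5}$$

*Proof.* Put $\eta=1/n$ and $w=(1-\eta)/(1+\eta)\le e^{-2/n}$.

**Step 1: a bounded phase.** For a threshold $\nu>0$, let $z_\nu(y)=(iy-\eta\nu)/(iy+\eta\nu)$, which has modulus one. For $|\zeta|<1$, define
$$\Phi(\zeta)=\mathbb E\frac{1+\zeta z_\nu(y)}{1-\zeta z_\nu(y)}=1+2\sum_{j\ge1}\zeta^j\,\mathbb E[z_\nu(y)^j].$$
Its real part is positive. Thus $\log\Phi(\zeta)=\sum_{j\ge1}a_j\zeta^j$ is analytic, with imaginary part in $(-\pi/2,\pi/2)$. Put
$$A(\nu)=\operatorname{Im}\log\Phi(w),\qquad u=u(\nu)=\mathbb E\frac{y^2}{\nu^2+y^2}.$$
At $\zeta=w$ the integrand defining $\Phi$ equals $(\eta+iy/(\eta\nu))/(1+iy/\nu)$. Hence
$$\Phi(w)=\eta(1-u)+\frac u\eta+i\,\frac{1-\eta^2}{\eta\nu}\,\mathbb E\frac{y\nu^2}{\nu^2+y^2}.$$
By Cauchy–Schwarz, the last expectation is at least $\mu-G\sqrt u$. Also $\nu\sqrt u\le G$.

Suppose that $\mu\ge30G\eta>0$ and that $v=\sqrt u/\eta$ lies in $[1/12,12]$. Then
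$$\tan A(\nu)\ge\frac34\,\frac{(30-v)v}{1+v^2}\ge\frac34\cdot18\cdot\frac{12}{145}>1.\tag{6}$$

**Step 2: estimating the phase from $2n$ samples.** Let $\Pi(t)=(1-w^2)/|1-we^{it}|^2$ be the Poisson kernel, and let
$$\tilde\Pi(t)=(1-w^2)\Big|\sum_{j=0}^{2n-1}w^je^{ijt}\Big|^2=\Pi(t)\,|1-w^{2n}e^{2int}|^2.$$
Then $|\tilde\Pi-\Pi|\le3e^{-4}\Pi$. The Fourier coefficients of $\tilde\Pi$ at $\pm j$ are $l_j=w^j-w^{4n-j}\in[0,1]$ for $0\le j<2n$, and zero otherwise. Integrate both kernels against $\operatorname{Im}\log\Phi(re^{it})\,dt/(2\pi)$ and let $r\uparrow1$. This gives
$$\Big|\operatorname{Im}\sum_{j=1}^{2n-1}l_ja_j-A(\nu)\Big|\le\frac{3\pi}2e^{-4}<0.1.\tag{7}$$

Expanding the logarithm and using independence shows that $a_j=\mathbb E\hat a_j$, where
$$\hat a_j=\sum_{r=1}^j\frac{(-1)^{r+1}2^r}{r}\sum_{\substack{j_1+\dots+j_r=j\\ j_1,\dots,j_r\ge1}}z_\nu(y_1)^{j_1}\cdots z_\nu(y_r)^{j_r}.$$
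We have $|\hat a_j|\le\sum_r2^r\binom{j-1}{r-1}=2\cdot3^{j-1}$. Define $\chi_\nu=\operatorname{Im}\sum_{j=1}^{2n-1}l_j\hat a_j$. It depends only on $y_1/\nu,\dots,y_{2n}/\nu$, and by (7) it satisfies
$$|\chi_\nu|\le9^n,\qquad|\mathbb E\chi_\nu-A(\nu)|<0.1.$$
Set $\chi_0=A(0)=0$.

**Step 3: choosing the threshold from the other samples.** Define a polynomial $Q$ of degree $n-1$ by
$$Q(\sin^2\vartheta)=\frac{\sin^2n\vartheta}{n^2\sin^2\vartheta}.$$
On $[0,1]$ we have $0\le Q(x)\le\min\{1,\eta^2/x\}$. On $[0,\eta^2]$ we have $Q\ge(2/\pi)^2$, so $\int_0^1Q^2\ge\eta^2/7$.

Let $V$ have density proportional to $Q^2$ on $[0,1]$. Integrating the upper bound on $Q^2$ gives
$$\mathbb P\big(\eta^2/144\le V\le144\eta^2\big)\ge1-\frac7{144}-\frac7{144}>0.9.\tag{8}$$
The distribution function of $1-V$ is a polynomial $R(x)=\sum_{j=1}^{2n-1}r_jx^j$, bounded by one on $[0,1]$. Lagrange interpolation at equally spaced points gives $\sum_j|r_j|\le e^{Cn}$.

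Let $Z_1,Z_2,\dots$ be independent auxiliary variables with $\mathbb P(Z_i>x)=1/(1+x^2)$ for $x\ge0$. Define
$$\nu_j=\max_{i\le j}|y_{2n+i}|Z_i,\qquad \psi=\mathbb E_Z\sum_{j=1}^{2n-1}r_j\chi_{\nu_j}.$$
This function is scale-free, does not depend on the law of $y$, and is bounded by $e^{C_0n}$.

**Step 4: its expectation.** The distribution function of $|y|Z_1$ is $F(\nu)=1-u(\nu)$, where $u(0)=\mathbb P(y\ne0)$. It is continuous on $[0,\infty)$.

The distribution function of $\nu_j$ is $F^j$. The signed combination of these laws with weights $r_j$ therefore has distribution function $R\circ F$. This is the law of $\nu_*=F^{-1}(1-V)$, where $F^{-1}$ is the quantile function. Since the two groups of samples are independent,
$$|h-\mathbb EA(\nu_*)|\le0.1.$$
In particular, $|h|\le2$.

Now let $\mu\ge30G\eta>0$. On the event in (8),
$$V<\mu^2/G^2\le\mathbb P(y\ne0).$$
Thus $\nu_*>0$ and $u(\nu_*)=V$, so (6) gives $A(\nu_*)\ge\pi/4$. It follows that
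$$h\ge0.9\cdot\frac\pi4-0.1\cdot\frac\pi2-0.1>0.4.$$
Replacing $y$ by $-y$ reverses $A$ and preserves $F$, which handles negative means. Finally, when $|\mu|<30G/n$, inequality (5) follows from $|h|\le2$. ∎

## B. Proofs of the Main Results

### B.1 Proof of Proposition 1

Take two histories as in (R2). Their first moments lie in $[-M,M]$ and their second moments lie in $[0,M^2]$. After $n$ common inputs,
$$|m-m'|\le2Me^{-n/N},\qquad|\sqrt v-\sqrt{v'}|\le\sqrt{|v-v'|}\le Me^{-n/N}.$$
Moreover, $v\ge1-e^{-2/N}\ge1/(2N)$. Therefore
$$\Big|\frac m{\sqrt v}-\frac{m'}{\sqrt{v'}}\Big|\le\frac{|m-m'|+U|\sqrt v-\sqrt{v'}|}{\sqrt v}\le(2+U)\sqrt{2N}\,Me^{-n/N}.$$
Each step also has size at most $U\alpha_t\le B$. ∎

### B.2 Proof of Theorem 2

Use Section A.1 with $n=N$ and the stated $\varepsilon$. Lemma 8 verifies (A1)–(A4).

**Construction.** Put $D=24\rho$ and $w_i=\min\{\omega_i(\mathbb R),D\}$. Choose patterns with $\delta_i\ge w_i/2$. Use zero words when $w_i=0$, and zeros for an uncovered block. Only finitely many entries are nonzero, so for all large $\lambda$ they lie in $[-\lambda\varepsilon,\lambda\varepsilon]$.

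Let $S_i=w_1+\dots+w_i$, with $S_0=0$, and assign block $i$ to the *epoch* $E(i)=\lfloor S_i/D\rfloor$. Choose a sign $s$, a residue $r$ and bits $\kappa_0,\kappa_1,\dots$ independently and uniformly. Use the objective $f_s$ and the decoy $y^{r,\pi}/\lambda$, where $\pi_i=\kappa_{E(i)}$. We claim that
$$\mathbb P(x_t\text{ is bad})\ge1/24\quad\text{for every }t.\tag{9}$$

**An event with few spikes.** Fix $t$, and put
$$m=m(t),\qquad E=E(m),\qquad J=\{1\le i\le m:E(i)\ge E-2\}.$$
Since each $w_i\le D$, we have $\sum_Jw_i\le4D$.

Let $\mathcal G$ be the event that blocks $m+1$, $m+2$ and the block just before $J$, if there is one, are not hit, and that
$$\sum_{i\in J,\ i\text{ hit}}w_i<\rho.$$
This event depends only on $\xi$. The sum has expectation at most $4D/200$, so
$$\mathbb P(\mathcal G)\ge1-\frac3{200}-\frac{4D}{200\rho}>\frac12.$$
On $\mathcal G$, every hit block in $J$ has $w_i<D$, and hence $\omega_i(\mathbb R)=w_i$. Fix any $\xi\in\mathcal G$.

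**Case $E\le2$.** Here $J=\{1,\dots,m\}$. Compare the runs with $s=1$ and $s=-1$, keeping everything else fixed. Among the first $m+2$ blocks, their inputs differ only in the hit blocks of $J$. By Lemma 9(i), the two iterates are less than $\rho$ apart, so at least one is bad. Thus $\mathbb P(x_t\text{ is bad})\ge1/4$.

**Case $E\ge3$.** Let $J'\subseteq J$ consist of the blocks in epochs $E-2$ and $E-1$. Just before $J'$, the partial sum $S_i$ is below $(E-2)D$. At the end of $J'$, it is at least $(E-1)D$. Hence $\sum_{J'}w_i\ge D$, and some residue $r_*$ satisfies
$$\sum_{i\in J',\ i\equiv r_*}\delta_i\ge D/6=4\rho.$$

Take $r=r_*$. Compare the runs with $(\kappa_{E-2},\kappa_{E-1})=(1,1)$ and $(0,0)$, keeping everything else fixed. They coincide before $J$. Their inputs also agree in blocks $m+1$ and $m+2$, which are not hit and have epoch at least $E$.

In each realized input sequence, replace the hit blocks of $J$ by the corresponding blocks of its $y^{r,\pi}$. By Lemma 9(i), this changes each value of $X_t$ by less than $\rho$. Lemma 9(ii) applies to the two resulting sequences, because the block before $J$ was not hit either. Their values of $X_t$ differ by at least $4\rho$.

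The actual iterates are therefore more than $2\rho$ apart, and at least one is bad. Thus
$$\mathbb P(x_t\text{ is bad})\ge\frac12\cdot\frac13\cdot\frac14,$$
which proves (9).

**Conclusion.** Average (9) over $\tau$, and fix $(s,r,\kappa)$ attaining at least the average. This proves the first claim. For scale-free maps, the run does not depend on $\lambda$.

For an infinite sequence of scale-free maps, rescale each pattern separately into $[-\varepsilon,\varepsilon]$ and take $\lambda=1$. The effects $\delta_i$ are unchanged, so (9) holds for all $t\ge1$. By the reverse Fatou lemma, infinitely many iterates are bad with probability at least $1/24$. Fix $(s,r,\kappa)$ as before. ∎

### B.3 Proof of Theorem 3

Use Section A.1 with $n=\lceil C_1N\ell^2\rceil$ and $\varepsilon=\rho=1/(53\sqrt n)$. Put
$$D=60\rho,\qquad M=5/p,\qquad j_*=2\lceil\log_2(1+4BT/D)\rceil,$$
and let $\mathcal A_j=\{y:1\le|y|\le M^j\}$.

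**Truncation.** Define maps with window $n$ by replacing all older inputs of $\phi_t$ by $1$. Below, $X_t$, $\omega_i$ and $\delta_i$ refer to these truncated maps.

Both $j_*$ and $\log M$ are $O(\ell+\log C_1)$. A sufficiently large absolute constant $C_1$ therefore ensures
$$TBM^{j_*}e^{-n/N}\le\rho/4.$$
By (R2), whenever the realized input sequence $y$ lies in $\mathcal A_{j_*}$,
$$|x_t-X_t(y)|\le\rho/4.\tag{10}$$

**Construction.** Choose $j$ uniformly from $\{0,\dots,j_*-1\}$ and set $\lambda=M^j/\varepsilon$. Then $1\le\lambda\le e^{C\ell^2}$. Choose patterns over $\mathcal A_j$ with $\delta_i\ge\omega_i(\mathcal A_j)/2$.

Take $s$, $r$ and bits $\kappa,\kappa_1,\kappa_2,\dots$ independent and uniform. Use $f_s$ and the decoy $y^{r,\pi}/\lambda$ with $\pi_i=\kappa\kappa_i$. By Lemma 8, (A1)–(A4) hold and all realized inputs lie in $\mathcal A_{j+1}$.

**Choosing a level.** Fix $t$, let $m=m(t)$, and put
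$$\Omega_j=\max\Big\{D,\sum_{i\le m}\omega_i(\mathcal A_j)\Big\}.$$
This sequence is non-decreasing and lies in $[D,D+4BT]$. Hence at least half of the levels satisfy $\Omega_{j+1}\le2\Omega_j$. Fix such a level.

With probability at least $1-2/200-96/200>1/2$, blocks $m+1$ and $m+2$ are not hit and
$$\sum_{i\le m,\ i\text{ hit}}\omega_i(\mathcal A_{j+1})<\Omega_j/48.\tag{11}$$
Fix such a realization of $\xi$.

**Case $\Omega_j=D$.** Compare the two signs $s$. By Lemma 9(i), (10) and (11), the iterates are less than $D/48+\rho/2<2\rho$ apart. At least one is bad.

**Case $\Omega_j>D$.** Some residue $r_*$ has $\sum_{i\le m,\,i\equiv r_*}\delta_i\ge\Omega_j/6$. By symmetry of the bits, with probability at least $1/2$,
$$\sum_{i\le m,\ i\equiv r_*}\kappa_i\delta_i\ge\Omega_j/12.$$
At most one of $m+1,m+2$ has residue $r_*$. Independently, its bit is zero with probability $1/2$.

On these events, take $r=r_*$ and compare $\kappa=1$ with $\kappa=0$. Replace the hit blocks by their decoy inputs and apply both parts of Lemma 9. Together with (10) and (11), this shows that the iterates differ by more than
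$$\frac{\Omega_j}{12}-\frac{2\Omega_j}{48}-\frac\rho2\ge2\rho.$$
Again at least one is bad.

In either case, given the level and $\xi$, the iterate is bad with probability at least $\frac13\cdot\frac12\cdot\frac12\cdot\frac12=\frac1{24}$. The unconditional probability is at least $1/96$. Average over $\tau$, then fix $j,s,r$ and the bits. ∎

### B.4 Proof of Corollary 4

**Lower bound.** We use Theorem 3 of [13]. It states that, for $\varepsilon\le c\sqrt{L\Delta}$, there is a distribution over problems satisfying (A1)–(A4), in a suitable dimension, on which every randomized algorithm needs at least $cL\Delta\sigma^2/\varepsilon^4$ queries to reach expected gradient norm $\varepsilon$.

Treating $x_\tau$ as query $T+1$ gives
$$\mathcal E(N,T)\ge c\min\{\sqrt{L\Delta},(L\Delta\sigma^2/T)^{1/4}\}.$$
Combining this with Theorem 2 proves the lower bound.

**Upper bound.** The initial point satisfies $\|\nabla f(0)\|\le\sqrt{2L\Delta}$. We may therefore assume $\sigma^2\le L\Delta T$, so that $b_*=\sigma\sqrt{T/(L\Delta)}$ lies in $[1,T]$. Put $b=\min\{N,\lfloor b_*\rfloor\}$ and $K=\lfloor T/b\rfloor$.

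Stay at the current point for $b$ queries, form their mean $\bar g$, and step by $-\alpha\bar g/\|\bar g\|$, with $0/0=0$. This method is scale-free and satisfies (R1). We have
$$\langle\nabla f,\bar g/\|\bar g\|\rangle\ge\|\nabla f\|-2\|\bar g-\nabla f\|,\qquad\mathbb E\|\bar g-\nabla f\|\le\sigma/\sqrt b.\tag{12}$$
Take $\alpha=\sqrt{2\Delta/(LK)}$ and sum the descent lemma over the $K$ batches. A uniformly chosen batch point satisfies
$$\mathbb E\|\nabla f(x_\tau)\|\le\sqrt{2L\Delta/K}+2\sigma/\sqrt b.$$
Substituting $b$ and $K$ gives the claim. ∎

### B.5 Proof of Theorem 6

For a window length $n$ and a finitely supported law $P$ on $\mathbb R$, let $h(P)=\mathbb E\phi(Y_1,\dots,Y_n)$, with $Y_i$ i.i.d. from $P$. Let $p$ be as in Lemma 10. We first find a law whose mean and expected update have opposite signs.

**Under (R1).** Take $n=N$ and $S=\sup_P|h(P)|\ge\gamma$. Choose $P_0$ with $|h(P_0)|\ge S/3$, supported in $[-A,A]$ for some $A>0$.

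**Under (R2).** Put $\ell=\log(3NB/\gamma)$, and take
$$n=\lceil C_1N\ell^2\rceil,\qquad M=2/p,\qquad j_*=\lceil\log_2(2/\gamma)\rceil.$$
For a large absolute constant $C_1$,
$$BM^{j_*}e^{-n/N}\le\gamma/40.\tag{13}$$
Let $S_j$ be the supremum of $|h(P)|$ over finitely supported laws on $\{1\le|y|\le M^j\}$. By (13) and the definition of gain,
$$\gamma/2\le S_0\le\dots\le S_{j_*}\le1.$$
Hence some $j<j_*$ satisfies $S_{j+1}\le2S_j$. Put $S=S_{j+1}$ and $A=M^j$, and choose $P_0$ at level $j$ with $|h(P_0)|\ge S/3$.

**Adding an outlier.** In both cases we may assume $h(P_0)<0$; otherwise reflect the construction below. Put
$$P_z=(1-z)P_0+z\,\delta_{2A/p},\qquad q(z)=h(P_z),$$
where $\delta_{2A/p}$ is a point mass. Then $|q|\le S$ on $[0,1]$. Also
$$q(z)=\sum_{i=0}^nc_i\binom ni z^i(1-z)^{n-i}\quad\text{with }|c_i|\le1,$$
so $|q(z)|\le e^{2n|z|}$ on $\mathbb C$. Lemma 10 gives $h(P_p)\le-\gamma/20$.

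On the other hand, $Y\sim P_p$ has $\mathbb EY\ge A$ and $\mathbb EY^2\le5A^2/p$. Set $\lambda=\sqrt{\mathbb EY^2}/\sigma$ and $\xi=Y/\lambda$. Then
$$\mathbb E\xi^2=\sigma^2,\qquad\mu:=\mathbb E\xi\ge\sigma\sqrt{p/5}\ge\varepsilon.$$

**The problem.** Feed the method an i.i.d. stream from $P_p$, and let $u_t$ be the value of $\phi$ at iteration $t$. The values computed from only the last $n$ samples form a bounded, stationary, finitely dependent sequence with mean $h(P_p)$. For all large $t$ they equal $u_t$ under (R1), and they are within $\gamma/40$ of $u_t$ under (R2), by (13). The strong law of large numbers gives
$$Z:=\sup_{t\ge0}\sum_{i\le t}(u_i+\gamma/80)<\infty\quad\text{almost surely}.$$

Choose $R\ge0$ with $\mathbb P(\alpha_1Z\le R)\ge0.99$, and define
$$f'(x)=\max\{-\mu,\min\{\mu,\mu+L(x+R)\}\},\qquad\tilde f(x,\xi)=f(x)+(\xi-\mu)x.$$
The sample losses are convex, $f$ is bounded below, and (A2)–(A4) hold. While $x_t\ge-R$, the method receives exactly the stream above.

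Since $\alpha_t$ is non-increasing, summation by parts gives
$$-\sum_{i\le t}\alpha_iu_i\ge-\alpha_1Z+\frac\gamma{80}\sum_{i\le t}\alpha_i.$$
On the event $\alpha_1Z\le R$, induction shows that $x_t\ge-R$ for all $t$, and hence $f'(x_t)=\mu$. If $\sum_t\alpha_t=\infty$, the same inequality gives $f(x_t)\to\infty$. ∎

### B.6 Proof of Theorem 7

It suffices to construct a scale-free map of one batch, with $\|\phi\|\le1$ and gain $\gamma$, such that for some constant $\Gamma\ge\gamma$,
$$\langle\nabla f(x),\mathbb E\phi\rangle\ge\Gamma\Big(\|\nabla f(x)\|-\frac{C\sigma}{\sqrt{Nk}}\Big).\tag{14}$$
Summing the descent lemma then gives the theorem.

Let $n=\lfloor k/(C_0+4)\rfloor$. If $n<360$, then $k$ is bounded by an absolute constant. In that case the normalized batch mean has gain one and satisfies (14) with $\Gamma=1$, by (12).

Otherwise, form $4n$ disjoint groups of $b'=\lfloor N/(4n)\rfloor\ge N/(8n)$ samples, with means $\bar g_1,\dots,\bar g_{4n}$. With $W$ a standard Gaussian vector and $\psi$ from Lemma 11, define
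$$\phi=e^{-C_0n}\,\mathbb E_W\big[W\,\psi(\langle W,\bar g_1\rangle,\dots,\langle W,\bar g_{4n}\rangle)\big].$$
This map is scale-free. Its inner product with any unit vector is at most $\sqrt{2/\pi}$, so $\|\phi\|\le1$.

The definition of $k$ gives $\gamma\le e^{2-k}\le e^{-2}e^{-C_0n}$. Applying Lemma 11 to point masses shows that the gain is at least $0.4\sqrt{2/\pi}\,e^{-C_0n}\ge\gamma$.

Given $W$, the arguments of $\psi$ are i.i.d. with mean $\mu_W=\langle W,\nabla f(x)\rangle$. Their variance is $\sigma_W^2/b'$, where $\mathbb E_W\sigma_W^2\le\sigma^2$. By (5) and $n\ge360$,
$$\mu_W\,\mathbb E[\psi\mid W]\ge0.2|\mu_W|-\frac{72\sigma_W}{n\sqrt{b'}}.$$
Average over $W$ and use $n\sqrt{b'}\ge c\sqrt{Nk}$. This proves (14) with $\Gamma=0.2\sqrt{2/\pi}\,e^{-C_0n}\ge\gamma$. ∎
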